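\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[font=small,labelfont=bf,labelsep=period]{caption}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\ind}{\mathbf{1}}

\title{Faster Min-Plus Products and Dynamic Programming\\with Few Monge Violations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix is Monge when none of its adjacent mixed differences is negative. For explicit finite $n\times n$ matrices $A,B$, where $B$ has $s$ negative differences, Chen computed the min-plus product $A\otimes B$ with witnesses in $\OO(n^2L+nsL^3)$ time, where $L=\lceil\log_2(n+1)\rceil$. Writing $\lambda=\log_2(4+\min\{s,n^2/s\})=\OO(L)$, we give a Las Vegas algorithm with expected time $\OO(n^2+ns\lambda\log^2\lambda)$ and a deterministic algorithm with time $\OO(n^2+ns\lambda^2)$. Both use $\OO(n^2)$ space.

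When block costs consist of a constant-time Monge oracle and $r$ signed rectangles, we find an optimal contiguous partition in $\OO(n+rL^2)$ deterministic time, which answers a question of Chen, or in $\OO(nL+rL\log^2L)$ expected time.

We also prove unconditional lower bounds on the number of oracle queries. One vector product with a Monge oracle and $s\le n^2$ rectangles needs $\Omega(n+s\lambda)$ queries, even with bounded error, so our randomized vector algorithm is optimal up to a factor $\OO((\log\log n)^2)$. The value of one partition recurrence with $r\le n$ rectangles needs $\Omega(r\log r)$ queries.
\end{abstract}

\section{Introduction}

The minimizing row of a Monge matrix moves in only one direction as the column advances. This gives linear-time algorithms for a min-plus vector product~\cite{SMAWK} and for a triangular recurrence~\cite{LS}. The Monge property says that all the adjacent mixed differences
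\[
\Delta C_{p,q}=C(p+1,q)+C(p,q+1)-C(p,q)-C(p+1,q+1)
\]
are nonnegative, and a single negative difference can send the minimizer arbitrarily far back. Chen~\cite{Chen} took the number $s(C)$ of negative differences as a parameter and computed a vector product in $\OO(\log n)$ time per column and $\OO(\log^3n)$ time per negative difference.

We reduce the cost of a column to a constant and the expected cost of a negative difference to $\OO(\log n(\log\log n)^2)$. When the entries come from an oracle, we show that the resulting bound for a vector product is optimal up to the factor $(\log\log n)^2$.

\subsection{Main results}

Throughout, $n\ge2$, logarithms have base $2$, and
\[
L=\lceil\log(n+1)\rceil,\qquad \lambda=\log\bigl(4+\min\{s,n^2/s\}\bigr),
\]
with $\lambda=2$ for $s=0$. Table~\ref{tab:main} compares our running times with those of~\cite{Chen}, which are the best earlier bounds we know in terms of these parameters.

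\begin{table}[!htbp]
\centering
\caption{Running times for finite entries and constant-time oracles. The last two lines assume a Monge oracle and $r$ rectangles. Our bounds in those lines also hold for an oracle to the full cost with a list of its $r$ negative cells.}
\label{tab:main}
\small
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Problem} & \textbf{Chen~\cite{Chen}} & \textbf{Deterministic} & \textbf{Las Vegas, expected}\\
\midrule
Explicit matrix product & $\OO(n^2L+nsL^3)$ & $\OO(n^2+ns\lambda^2)$ & $\OO(n^2+ns\lambda\log^2\lambda)$\\
Vector product & $\OO(nL+rL^3)$ & $\OO(n+rL^2)$ & $\OO(n+rL\log^2L)$\\
Partition recurrence & $\OO((n+r)L^3)$ & $\OO(n+rL^2)$ & $\OO(nL+rL\log^2L)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Min-plus matrix multiplication.}
Theorem~\ref{thm:matrix} has the same input, output and space bound as Theorem~3.5 of~\cite{Chen}. For $s=\Theta(n)$ it lowers the time from $\OO(n^2\log^3n)$ to an expected $\OO(n^2\log n(\log\log n)^2)$. The deterministic bound is the optimal $\OO(n^2)$ whenever $s=\OO(n/L^2)$, and it never exceeds $\OO(n^3)$. These gains are polylogarithmic. For $s=n^{1+\alpha}$ the exponent remains $2+\alpha$, and for $\alpha$ close to $1$ the subcubic algorithms for general products of polynomially bounded integer matrices~\cite{AVW,SY} are faster.

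\paragraph{Sequential partitioning.}
The first open problem in~\cite{Chen} asks for an $\OO(n+r\operatorname{polylog}n)$ algorithm for a Monge recurrence with $r$ rectangle corrections. Theorem~\ref{thm:dp} gives a deterministic one with time $\OO(n+rL^2)$. Its working space is $\OO(n+rL)$, compared with $\OO(n+r)$ in~\cite{Chen}.

\paragraph{Query lower bounds.}
Theorem~\ref{thm:lower} shows that a vector product with a Monge oracle and $s\le n^2$ rectangles needs $\Omega(n+s\lambda)$ queries, against our upper bound of $\OO(n+s\lambda\log^2\lambda)$ expected time. The second open problem in~\cite{Chen} asks for a conditional lower bound for one recurrence. Corollary~\ref{cor:dplower} gives an unconditional bound of $\Omega(r\log r)$ queries for $r\le n$. Neither lower bound applies to the explicit matrix product, where the algorithm has time to read all of $B$.

\subsection{The column recursion}

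\paragraph{Monge blocks.}
We halve the columns recursively. If a column interval contains $i$ negative cells, its rows divide into at most $i+1$ Monge blocks. Each block has a list of candidate rows. Passing to the two halves splits each list at the best row of the middle column, and then concatenates the lists of blocks that are no longer separated. The negative cells account for $\OO(sL)$ blocks, so the aim is to spend little time on each block.

\paragraph{Crossings of chunks.}
Given two ordered groups of $b$ rows in a Monge array with $m$ columns, we find the column where the second group overtakes the first in $\OO(b+\log m)$ deterministic time. A group of logarithmically many rows is therefore no more expensive than one row. This removes the logarithm from the term that is independent of $s$. Locating all crossings exactly costs $\OO(L)$ amortized time per block and gives the deterministic bounds.

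\paragraph{Routes predicted by a sample.}
The randomized algorithm does not locate crossings exactly. It first processes a range of levels of the recursion for a random sample of the candidates. The result predicts a path through these levels for each pair of consecutive candidates. A search in $\OO(\log L)$ time finds the first level at which the prediction fails, and the pair needs no attention before that level. Each failure is charged to a deleted candidate or to a candidate that beats the sample, and a block has $\OO(1)$ of the latter in expectation. The sample is itself processed by halving the range of levels, which costs a second factor $\log L$.

\subsection{Related work}

\paragraph{Monge products and lower envelopes.}
The problem, its rectangle formulation and the applications in Section~\ref{sec:apps} are due to Chen~\cite{Chen}, whose sweep builds on the trees of Russo~\cite{Russo}. Gawrychowski, Gorbachev and Kociumaka~\cite{GGK} treat the different case of two Monge factors with few nonzero differences. Lower envelopes of lines~\cite{OvL} and pseudo-lines~\cite{ACHM} can be maintained in $\OO(\log^2n)$ time per insertion or deletion, provided that two curves can be intersected in constant time. A Monge oracle offers no such operation. Contracting the parts of an instance that no event in the current interval separates is a standard offline device; see Eppstein~\cite{Eppstein} and Chan~\cite{ChanKlee}.

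\paragraph{Sampling and threshold search.}
Bounding the number of elements that beat a random sample follows Clarkson and Shor~\cite{CS}. Solving a sample recursively and then correcting the answer is the scheme of Karger, Klein and Tarjan~\cite{KKT}, and Chan~\cite{ChanMonge} used sampling to find row minima in partial Monge matrices. Our crossing algorithm uses the prune-and-search method of Megiddo~\cite{Megiddo}. Gao et al.~\cite{Gao} obtained an additive logarithmic term for finding extrema by threshold tests. We need an approximate median in that model, and we compute it with a tree version of the Boyer--Moore majority vote~\cite{BM}.

\paragraph{Binary search trees.}
The zero pattern of our hard matrix is the set produced by the Signed Greedy sweep of Demaine et al.~\cite{DHIKP} on the bit-reversal permutation. We count it by Wilber's alternation argument~\cite{Wilber}. The additional step is to realize the pattern as the column minima of an integer matrix with few negative differences.

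\section{Preliminaries}

Rows and columns are numbered from $0$, and all intervals consist of integers. Arithmetic and comparisons on entries have unit cost, as do operations on $\OO(\log n)$-bit indices. For polynomially bounded integer entries the bounds hold on the word RAM.

\paragraph{Products and partitions.}
We write $(x\otimes C)_j=\min_k\{x_k+C(k,j)\}$ and call a minimizing $k$ a \emph{witness}. The rows of $A\otimes B$ are the vectors $A_{i,*}\otimes B$. The partition recurrence for a cost $C$ on the triangle $0\le k<j\le n$ is
\begin{equation}\label{eq:dp}
D[0]=0,\qquad D[j]=\min_{0\le k<j}\{D[k]+C(k,j)\}\quad(1\le j\le n).
\end{equation}
A cell $(p,q)$ is \emph{legal} if the four entries in $\Delta C_{p,q}$ are defined.

\paragraph{Marked arrays.}
One input format covers both negative cells and rectangles.

\begin{definition}[Marked array]
A \emph{marked array} is a finite rectangular or triangular array $C=M+H$. The array $M$ is given by a constant-time oracle, and $H$ by a list of $s$ \emph{marks} $(p,q,\mu)$ with $p,q\ge-1$:
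\[
H(k,j)=\sum_{(p,q,\mu)}\mu\,\ind\{k>p\}\ind\{j>q\}.
\]
We require $\Delta M_{p,q}\ge0$ at every legal cell that carries no mark.
\end{definition}

Since $\Delta H$ vanishes at unmarked cells, $\Delta C\ge0$ there. An array with a list of its negative cells is a marked array with $M=C$ and all weights $\mu=0$. A Monge array plus $r$ signed rectangles is a marked array with $4r$ marks, one for each corner. We bucket the marks by $p$ and by $q$ in $\OO(n+s)$ time.

For $k\ge k_0$ and $j\ge j_0$ we have
\begin{equation}\label{eq:restrict}
H(k,j)=H(k,j_0)+H(k_0,j)-H(k_0,j_0)+\sum_{k_0\le p<k,\ j_0\le q<j}\mu .
\end{equation}
A contiguous subarray is therefore, up to row and column potentials, a marked array that uses only the marks on its own cells.

\paragraph{Known tools.}
We use the following results.
\begin{enumerate}[label=(T\arabic*)]
\item The column minima of a $\rho\times m$ Monge array, with smallest witnesses, can be found in $\OO(\rho+m)$ time~\cite{SMAWK}.
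\item For a Monge array $W$ on a triangle of side $m$, the values $\min_{k<j}\{D[k]+W(k,j)\}$ and witnesses can be found in $\OO(m)$ total time, provided that each $D[j]$ is computable in constant time from the value for $j$~\cite{LS}.
\item A persistent segment tree, built in $\OO(n+sL)$ time and space, evaluates $H(k,j)$ in $\OO(L)$ time; see~\cite[Corollary~3.7]{Chen}.
\item Finger trees~\cite{HP} store sequences with access, insertion and deletion at either end in $\OO(1)$ amortized time. Concatenation and splitting take amortized time logarithmic in the length of the shorter part. The trees maintain sums, minima or maxima of a constant number of fields, and a split may be specified by a monotone condition on their prefix values.
\end{enumerate}

\section{Matrix products and recurrences with marked cells}

Until Section~\ref{sec:dp}, $C$ is a marked array with at most $n$ rows and at most $n$ columns, and $x$ is a finite vector. Put $G(k,j)=x_k+C(k,j)$. Row $a$ is \emph{better} than row $c$ at column $j$, written $a\prec_jc$, if $(G(a,j),a)$ is lexicographically smaller than $(G(c,j),c)$. The \emph{winner} of a set of rows at $j$ is its best row. The winner of all rows is the smallest witness.

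\subsection{Blocks and chunks}

A product $I\times J$ of intervals inside the domain is \emph{clean} if no mark has $p,p+1\in I$ and $q\in J$.

\begin{lemma}[Clean rectangles]\label{lem:clean}
If $I\times J$ is clean, then $G$ is Monge on it, and the winner of any nonempty subset of $I$ is nondecreasing in $j\in J$. Moreover, for each $j\in J$, the difference $H(k,j)-H(k,\min J)$ is the same for all $k\in I$.
\end{lemma}

\begin{proof}
Summing nonnegative mixed differences shows that $G(a,j)-G(c,j)$ is nondecreasing in $j\in J$ for rows $a<c$ of $I$. Thus once $c$ is better than $a$, it stays better. Finally, $H(k,j)-H(k,\min J)$ involves only marks with $q\in J$, and for these $\ind\{k>p\}$ is constant on $I$.
\end{proof}

\paragraph{The column tree.}
Let $\nu$ be the number of columns, and let $t\le L$ be the least nonnegative integer with $\nu/2^t\le L$. The nodes at depth $\ell\le t$ are the intervals $[\lfloor i\nu/2^\ell\rfloor,\lfloor(i+1)\nu/2^\ell\rfloor)$ for $0\le i<2^\ell$. An internal node $J=[e,f)$ has children $J^-=[e,m)$ and $J^+=[m,f)$, and $m$ is its \emph{split column}. There are $\OO(n/L)$ nodes, and each leaf has between $1$ and $L$ columns.

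\paragraph{Blocks.}
Let $s_J$ count the marks with $q\in J$. Cut the rows between $p$ and $p+1$ for each such mark. Every resulting interval $I$ gives a clean \emph{block} $v=(I,J)$. We write $I_v,J_v,m_v$ for its rows, columns and split column. A mark belongs to at most one node at each depth, so the total number of blocks is
\begin{equation}\label{eq:blocks}
V^*\le\sum_J(1+s_J)=\OO(n/L+sL).
\end{equation}
If $J$ is internal, then $I$ lies in one block $v^-$ over $J^-$ and in one block $v^+$ over $J^+$. These are the \emph{successors} of $v$. The rows of each block below the root are partitioned by its predecessors. Distributing the marks down the tree in row order constructs all blocks and successors in $\OO(n+sL)$ time. The same scans give the constant $H(k,m)-H(k,e)$, $k\in I$, for each block over an internal node.

\paragraph{Chunks.}
Fix a parameter $b\ge1$. Cut the rows between $p$ and $p+1$ for every mark, and subdivide the pieces into $\OO(n/b+s)$ \emph{chunks} of at most $b$ consecutive rows. The rows of every block form a union of chunks. We order chunks by their rows, and we compare them at a column by comparing their winners. By Lemma~\ref{lem:clean}, chunks $a<c$ in a clean rectangle $I\times J$ satisfy
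\begin{equation}\label{eq:mono}
c\prec_ja\ \Longrightarrow\ c\prec_{j'}a\qquad(j\le j'\text{ in }J).
\end{equation}
The \emph{offset} of a chunk over $J$ is the common value $H(k,\min J)$ of its rows. Inside a clean rectangle we may compare rows by $x_k+M(k,j)+H(k,\min J)$. Given their offsets, two chunks can thus be compared at a column in $\OO(b)$ time.

\begin{lemma}[Leaves]\label{lem:leaf}
Suppose that each block over a leaf $J$ has an increasing list of chunks, with offsets, that contains the winner of the block at every column of $J$. If these lists have $E$ entries in total, then the winners and minima of $G$ on $J$ can be found in $\OO(bE+L(1+s_J))$ time.
\end{lemma}

\begin{proof}
Apply (T1) to the listed rows of each block. For each $j\in J$, one scan of the $s_J$ marks in row order gives $H(k,j)-H(k,\min J)$ for all blocks. Add these terms and take the best of the block winners.
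\end{proof}

\subsection{The crossing of two chunks}

\begin{lemma}[Approximate median by threshold tests]\label{lem:median}
Let $h\ge1$, and consider $y>h$ unknown integer keys in $[0,2^h)$, each of which can be tested against any threshold in constant time. In $\OO(y)$ deterministic time one can find $\tau\in[0,2^h)$ such that at least $(y-h)/4$ keys are at most $\tau$ and at least $(y-h)/4$ keys are at least $\tau$.
\end{lemma}

\begin{proof}
Maintain a dyadic interval $K$, initially $[0,2^h)$, and a stack. For each interval on the path from $[0,2^h)$ to $K$, except the first, the stack holds one key lying in that interval. Process each key $\kappa$ with at most three tests, as follows.

If $\kappa\in K$ and $|K|>1$, replace $K$ by the half containing $\kappa$ and push $\kappa$. Otherwise $K\ne[0,2^h)$, and we pop a key $\kappa'\in K$. Record the couple $\{\kappa,\kappa'\}$ with separator $\min K$ if $\kappa<\min K$, and with separator $\max K$ otherwise. One key of the couple is at most the separator and the other is at least the separator. Then replace $K$ by its parent.

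At most $h$ keys remain on the stack, so there are at least $(y-h)/2$ disjoint couples. Let $\tau$ be a median of their separators, found by linear-time selection~\cite{BFPRT}. At least half of the couples contain a key that is at most $\tau$, and at least half contain a key that is at least $\tau$.
\end{proof}

\begin{lemma}[Crossing of ordered row sets]\label{lem:cross}
Consider a Monge array with $\rho$ rows, $m$ columns and constant-time entry access, and divide its rows into a prefix $X$ and a suffix $Y$. The first column whose winner lies in $Y$ can be found, or shown not to exist, in $\OO(\rho+\log(m+1))$ deterministic time.
\end{lemma}

\begin{proof}
Number the columns $1,\dots,m$. We maintain $\alpha<\beta$ such that $X$ wins all columns up to $\alpha$ and $Y$ wins all columns from $\beta$ on. We also maintain a row set $R$ containing the winners of all columns strictly between $\alpha$ and $\beta$. Initially $\alpha=0$, $\beta=m+1$ and $R=X\cup Y$. To \emph{test} a column strictly between $\alpha$ and $\beta$, scan $R$ and move $\alpha$ or $\beta$ to that column. Testing any other column does nothing.

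Repeat the following round while $|R|\ge16$ and $\beta-\alpha>2$. Put
\[
h=\min\bigl\{\lfloor|R|/8\rfloor,\lfloor\log(\beta-\alpha)\rfloor\bigr\},\qquad
g_i=\alpha+\lfloor i(\beta-\alpha)/2^h\rfloor\quad(0\le i\le2^h).
\]
Form $\lfloor|R|/2\rfloor$ disjoint pairs $a<c$ from $R$. The key of a pair is the number of $i\in[1,2^h)$ with $a\prec_{g_i}c$. By monotonicity, one comparison tests a key against a threshold. Lemma~\ref{lem:median} gives $\tau$ with at least $|R|/16$ keys at most $\tau$ and at least $|R|/16$ keys at least $\tau$. Test $g_\tau$ and then $g_{\tau+1}$. There are three outcomes.
\begin{enumerate}
\item If $\beta=g_\tau$, each pair with key at least $\tau$ has $a\prec_jc$ for all $j\le\beta$. Delete $c$ from $R$ for each such pair.
\item If $\alpha=g_{\tau+1}$, each pair with key at most $\tau$ has $c\prec_ja$ for all $j\ge\alpha$. Delete $a$ from $R$ for each such pair.
\item Otherwise $(\alpha,\beta)=(g_\tau,g_{\tau+1})$, and $\lceil\log(\beta-\alpha)\rceil$ has dropped by at least $h$. If $h$ was the second term of the minimum, then now $\beta-\alpha\le2$ and this round is the last.
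\end{enumerate}
A round takes $\OO(|R|)$ time, and each round except the last lowers $|R|+\lceil\log(\beta-\alpha)\rceil$ by at least $|R|/16$. The rounds therefore take $\OO(\rho+\log(m+1))$ time. Afterwards $|R|<16$ or at most one column is undecided, and binary search finishes within the same bound.
\end{proof}

\subsection{Exact envelopes}

In this subsection $b=L$. By (T3) and Lemma~\ref{lem:cross}, the crossing of two chunks in a clean rectangle can be found in $\OO(L)$ time.

The \emph{envelope} of a set of chunks in a clean rectangle $I\times J$ lists those chunks that are best at some column of $J$, each with its interval of columns. We store it in a balanced search tree. To \emph{cut} an envelope at a column is to produce the envelopes on the two resulting parts of $J$. This takes $\OO(L)$ time and adds at most one entry.

\begin{lemma}[Joining envelopes]\label{lem:join}
Let $I_1,I_2$ be consecutive row intervals, each a union of chunks, with $(I_1\cup I_2)\times J$ clean. Their envelopes on $J$ can be joined into the envelope of $I_1\cup I_2$ in $\OO((1+d)L)$ time, where $d$ is the number of entries deleted.
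\end{lemma}

\begin{proof}
Let $a$ be the last chunk of the first envelope, and let $i$ be its first column. Let $c$ be the first chunk of the second envelope, and let $j$ be its last column. Find the first $\theta\in J$ with $c\prec_\theta a$, taking $\theta=\max J+1$ if there is none.

If $\theta\le i$, then $a$ loses to $c$ on all its columns. Delete $a$ and extend the interval of its predecessor to the end of $J$; by~\eqref{eq:mono}, the result is the envelope of the remaining chunks of the first list. Otherwise, if $\theta>j$, delete $c$ symmetrically. Repeat until one list is empty, in which case the other is the answer, or until $i<\theta\le j$.

In the last case, at each column before $\theta$ the best chunk of the second list is $c$, and $a$ is better. From $\theta$ on, the best chunk of the first list is $a$, and $c$ is better. We therefore concatenate the lists and place the boundary between $a$ and $c$ at $\theta$.
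\end{proof}

\begin{proposition}[Deterministic vector product]\label{prop:det}
For a marked array with $s$ marks, $x\otimes C$ and its smallest witnesses can be computed deterministically in $\OO(n+sL^2)$ time and $\OO(n+sL)$ space.
\end{proposition}

\begin{proof}
Start at the root with a one-entry envelope for every chunk. At a node $J$, join consecutive envelopes until there is one per block. If $J$ is internal, cut these at its split column and pass the parts to its children. If $J$ is a leaf, compute the offsets by (T3) and apply Lemma~\ref{lem:leaf}.

There are at most $V^*$ cuts, each adding one envelope and at most one entry. By~\eqref{eq:blocks}, $\OO(n/L+sL)$ envelopes and entries are created in all. Each join removes an envelope, and each entry is deleted once or reaches one leaf. All these events cost $\OO(L)$ each. The remaining work at the leaves is $\OO(n+sL)$.
\end{proof}

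\subsection{Candidate lists guided by a sample}

From now on $b=\lceil\log L\rceil$. We work with a range of depths of the column tree at a time.

\begin{definition}[Window problem]\label{def:window}
Let $0\le\ell_0<\ell_1\le t$. Blocks with depth in $[\ell_0,\ell_1)$ are \emph{inner}, and $V$ denotes their number. The input gives each block $u$ of depth $\ell_0$ a nonempty increasing list $U_u$ of some of its chunks, with offsets. Let $N$ be the total length of these lists. For a deeper block $v$, let $U_v$ be the union of the sets of its predecessors. The output consists of:
\begin{enumerate}
\item for each inner block $v$, the best chunk $w(v)$ of $U_v$ at $m_v$;
\item for each block $v$ of depth $\ell_1$, an increasing sublist of $U_v$, with offsets, that contains the best chunk of $U_v$ at every column of $J_v$. These lists must have total length at most $N+V$.
\end{enumerate}
\end{definition}

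The sets $U_v$ below depth $\ell_0$ are never stored.

\paragraph{Routes.}
Choose a nonempty sublist of each input list, and call the resulting instance the \emph{sample}. Suppose that its best chunk $z(v)$ at $m_v$ is known for every inner block $v$. Let $c_v$ count the chunks of $U_v$ that are better than $z(v)$ at $m_v$.

The \emph{route} of a chunk $a\subseteq I_v$ from $v$ goes to $v^-$ if $a<z(v)$ and to $v^+$ otherwise. It continues by the same rule until depth $\ell_1$. The column interval that it reaches is the \emph{destination} of $a$ from $v$.

\begin{lemma}[Shared routes]\label{lem:route}
For an inner block $v$, all chunks $a\ge z(v)$ of $I_v$ have the same route from $v^-$, and all chunks $a<z(v)$ of $I_v$ have the same route from $v^+$.
\end{lemma}

\begin{proof}
Suppose that the routes of two such chunks $a<a'$ first separate at a block $u$. Then $a<z(u)\le a'$, so $z(u)$ lies in $I_v$. The sample sets of $u$ and $v$ agree on $I_v$, so both contain $z(u)$ and $z(v)$. In the first case $z(v)<z(u)$ and $m_u<m_v$. In the second case $z(u)<z(v)$ and $m_u\ge m_v$. Either way, the later of the two chunks is better at one column and worse at a column that is no earlier. This contradicts~\eqref{eq:mono} in the block $v$.
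\end{proof}

\paragraph{Alarms.}
A pair of chunks $a<c$ of $I_v$ \emph{falls} at column $j$ if $c\prec_ja$, and \emph{rises} otherwise. At each inner block $u$ on the route of $a$ from $v$, we predict that the pair falls at $m_u$ if $a<z(u)$ and rises if $a\ge z(u)$. The \emph{alarm} of the pair is the first depth at which this prediction is wrong, or $\infty$ if it is never wrong.

\begin{lemma}[Computing an alarm]\label{lem:alarm}
Given the destination of $a$ from $v$ and the offsets of $a$ and $c$, the alarm of $(a,c)$ can be found in $\OO(b)$ time.
\end{lemma}

\begin{proof}
Let $v$ have depth $\ell$. For $\ell\le i\le\ell_1$, let $[e_i,f_i)$ be the ancestor of the destination at depth $i$, which is computable in constant time. The route turns right at split columns that become left endpoints, and left at those that become right endpoints. By~\eqref{eq:mono}, all predictions before depth $i$ are correct exactly when
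\begin{equation}\label{eq:alarm}
\bigl(e_i=e_\ell\ \text{ or }\ a\prec_{e_i}c\bigr)\quad\text{and}\quad\bigl(f_i=f_\ell\ \text{ or }\ c\prec_{f_i}a\bigr).
\end{equation}
The sequence $e_\ell,\dots,e_{\ell_1},f_{\ell_1},\dots,f_\ell$, with values equal to $f_\ell$ replaced by $f_\ell-1$, is a nondecreasing sequence of $\OO(L)$ columns of $J_v$. Lemma~\ref{lem:cross} finds the crossing of $a$ and $c$ in this sequence in $\OO(b+\log L)=\OO(b)$ time. After that, \eqref{eq:alarm} can be evaluated in constant time, and we binary search on $i$.
\end{proof}

\begin{lemma}[Correcting the sample]\label{lem:pass}
Given $z(v)$ for all inner blocks, the window problem can be solved deterministically in $\OO(b(N+V+\sum_vc_v))$ time and $\OO(N+V+b)$ working space.
\end{lemma}

\begin{proof}
All sequences are stored in finger trees. By (T4), splitting off or attaching a part of length $y$ costs
\begin{equation}\label{eq:finger}
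\OO(\log(y+2))=\OO(b+y/L).
\end{equation}
The sequences below have total length $\OO(N+V)$ at each of at most $L+1$ depths, and each element belongs to $\OO(1)$ such parts per depth. The terms $y/L$ therefore sum to $\OO(N+V)$, and we may charge $\OO(b)$ for each split or concatenation.

\smallskip\noindent\textbf{Destinations.}
We first compute the destination of every input entry. For every inner block $v$, we also compute the destination of the last chunk of $I_v$ from $v^-$ and that of the first chunk of $I_v$ from $v^+$. To do so, move these $N+2V$ requests down the blocks in sequences sorted by chunk. At $v$, split the sequence into the requests before $z(v)$ and the rest. Append the first new request of $v$ to the former part and send it to $v^-$. Prepend the second to the latter part and send it to $v^+$. Each block concatenates what it receives in row order, and we read off the answers at depth $\ell_1$. This takes $\OO(b(N+V))$ time. We now know the destinations of both shared routes in Lemma~\ref{lem:route}.

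\smallskip\noindent\textbf{Invariants.}
We next process the blocks in order of depth. Each block $v$ has a nonempty increasing list $Q_v\subseteq U_v$ with the following properties.
\begin{enumerate}[label=(I\arabic*)]
\item For every $y\in U_v\setminus Q_v$ and $j\in J_v$, the predecessor or the successor of $y$ in $Q_v$ exists and is better than $y$ at $j$.
\item Every entry stores its destination from $v$.
\item Every pair of consecutive entries has its alarm stored at its first entry. The last entry stores $\infty$.
\end{enumerate}
At depth $\ell_0$ we take $Q_v=U_v$, at a total cost of $\OO(bN)$. By (I1), $Q_v$ contains the best chunk of $U_v$ at every column of $J_v$.

The finger trees maintain the largest chunk and the smallest alarm. To maintain offsets, the first entry stores its offset, each other entry stores the difference from its predecessor, and the tree maintains sums. Offsets near either end are then available in constant amortized time. A split, a concatenation, an operation at an end, or a uniform shift changes $\OO(1)$ stored differences. All comparisons below involve entries near the ends of sequences.

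Fix an inner block $v$, and write $m=m_v$ and $z=z(v)$.

\smallskip\noindent\textbf{Step 1: delete peaks.}
An entry $y$ with neighbors $a<y<c$ is a \emph{peak} if both neighbors are better than $y$ at $m$. By~\eqref{eq:mono}, $a$ is then better than $y$ at all columns of $J_v$ up to $m$, and $c$ is better than $y$ from $m$ on. Deleting a peak thus preserves (I1), since $a$ and $c$ become the neighbors of every chunk that had $y$ as a neighbor.

Break $Q_v$ at every pair whose alarm is the current depth, and at the pair $(a,c)$ with $a<z\le c$ if there is one. Within each resulting segment the predictions are equal and correct, so all its pairs fall at $m$ or all rise. The best entry $w=w(v)$ at $m$ is therefore an end of a segment, and we find it by comparing these ends.

Reassemble the segments from left to right, keeping the assembled prefix free of peaks. When the next segment is attached, only the two entries at the junction can be peaks. Delete peaks at the junction until there are none. Neither part becomes empty, because a peak has two neighbors. Then concatenate the parts and compute the alarm of the junction pair. The final list has no peak, so at $m$ it falls up to $w$ and rises after $w$.

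\smallskip\noindent\textbf{Step 2: split at the best entry.}
Send the entries up to $w$ to $v^-$ and the entries from $w$ on to $v^+$, duplicating $w$. Shift the offsets of the second part by the constant computed for $v$. Every chunk of $U_v$ after $w$ is worse than $w$ throughout $J_v^-$, and every chunk before $w$ is worse than $w$ throughout $J_v^+$. Each part therefore satisfies (I1) for $U_v$ on its own columns.

Call an entry \emph{diverted} if it is sent to $v^-$ although it is at least $z$, or to $v^+$ although it is less than $z$. Every other entry follows its route and keeps its destination. Pairs in the first part fall and pairs in the second part rise. Hence a pair was predicted correctly at $v$ exactly when its first entry is not diverted, and such a pair keeps its alarm. The diverted entries form a suffix of the first part or a prefix of the second. Give each of them the shared destination from Lemma~\ref{lem:route} and recompute its alarm. Set the alarm of the last entry of the first part to $\infty$.

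There are at most $c_v+1$ diverted entries. To see this, suppose that $w<z$, and let $a$ be the last entry of the list with $a\le z$. The list rises after $w$, so $a$ is better at $m$ than the next entry, if there is one. Since $z\in U_v$, invariant (I1) shows that $a=z$ or $a\prec_mz$. All diverted entries lie between $w$ and $a$, so they are at least as good as $a$. Thus every diverted entry equals $z$ or is better than $z$ at $m$. The case $w>z$ is symmetric, and for $w=z$ only one copy of $z$ is diverted.

\smallskip\noindent\textbf{Step 3: concatenate.}
Each block at the next depth concatenates the parts that it receives in row order and computes the alarms at the junctions. No chunk loses a neighbor in this operation, so (I1)--(I3) hold at the next depth.

\smallskip\noindent\textbf{Running time.}
Each inner block duplicates one entry. The lists at any depth, including the output lists, thus have total length at most $N+V$. If $d_v$ entries are deleted at $v$, then also $\sum_vd_v\le N+V$. A pair whose alarm is the depth of $v$ is either destroyed by a deletion or survives with a diverted first entry. A deletion destroys two pairs, so Step~1 has at most $2d_v+c_v+3$ segments. Each segment, deletion, diverted entry and junction costs $\OO(b)$, using~\eqref{eq:finger} and Lemma~\ref{lem:alarm}. Step~3 has at most $2V$ junctions overall. Summing gives the stated time.
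\end{proof}

\begin{proposition}[Randomized vector product]\label{prop:rand}
For a marked array with $s$ marks, a Las Vegas algorithm computes $x\otimes C$ and its smallest witnesses in $\OO(n+sL\log^2L)$ expected time and $\OO(n+sL\log L)$ space.
\end{proposition}

\begin{proof}
We solve the window problem recursively. If $\ell_1=\ell_0+1$, scan each list for $w(v)$, pass the prefix through $w(v)$ to $v^-$, and pass the suffix from $w(v)$ to $v^+$ with shifted offsets. This takes $\OO(b(N+V))$ time. Otherwise let $\ell'=\lfloor(\ell_0+\ell_1)/2\rfloor$ and do the following.
\begin{enumerate}
\item Form a sample by keeping the first entry of every input list, and every other entry independently with probability $1/4$.
\item Solve the window from $\ell_0$ to $\ell'$ on the sample.
\item Solve the window from $\ell'$ to $\ell_1$ on the lists returned by that call.
\item Apply Lemma~\ref{lem:pass} to the full input, using the best chunks from the two calls as $z(v)$.
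\end{enumerate}
The lists returned by the first call retain the best sample chunk of every block of depth $\ell'$ at every column. The second call therefore returns the correct chunks $z(v)$ for the sample, and the algorithm is always correct.

Condition on the input of a call. The chunks of $U_v$ correspond to distinct input entries over the ancestor of $J_v$ at depth $\ell_0$. The event $c_v\ge i$ requires that the best $i$ of them at $m_v$ are all omitted, so $\mathbb{E}c_v\le\sum_{i\ge1}(3/4)^i=3$. Apart from its recursive calls, the call thus takes $\OO(b(N+V))$ expected time.

The sample has size $N'$ with $\mathbb{E}N'\le N/4+V$. The two recursive inputs have sizes $N'$ and at most $N'+V$, with expected sum at most $N/2+3V$. Let $S_i$ be the expected total input size at level $i$ of this recursion. The windows at one level have disjoint sets of inner blocks, so
\[
S_{i+1}\le S_i/2+3V^*,\qquad\text{and hence}\qquad S_i\le2^{-i}S_0+6V^*.
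\]
We start with the window from $0$ to $t$ and all $S_0=\OO(n/b+s)$ chunks, whose offsets come from one prefix sum. If $t=0$, this phase is skipped. The recursion has $\OO(b)$ levels, so by~\eqref{eq:blocks} its expected time is
\[
\OO(bS_0+b^2V^*)=\OO(n+sLb^2).
\]
The final lists have at most $S_0+V^*$ entries, and Lemma~\ref{lem:leaf} finishes within the same bound.

By induction, the input size of any call is at most $S_0$ plus the number of blocks above its window. Each of the $\OO(b)$ active calls therefore stores $\OO(S_0+V^*)$ words, which gives the space bound.
\end{proof}

\subsection{Vector and matrix products}

\begin{theorem}[Vector products]\label{thm:vector}
Let $C$ be an $n\times n$ marked array with $s\le n^2$ marks, and let $x$ be finite. Then $x\otimes C$ and its smallest witnesses can be computed in $\OO(n+s\lambda^2)$ deterministic time, or by a Las Vegas algorithm in $\OO(n+s\lambda\log^2\lambda)$ expected time. Both algorithms use $\OO(n+s\lambda\log\lambda)$ space.
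\end{theorem}

\begin{proof}
For $s\le\sqrt n$, the bounds of Propositions~\ref{prop:det} and~\ref{prop:rand} are $\OO(n)$. For $\sqrt n<s\le n$ we have $L=\OO(\lambda)$, and the propositions again suffice.

For $s>n$, put $d=\lceil s/n\rceil$ and $g=\lceil n/d\rceil\le2n^2/s$. Divide $C$ into at most $d^2$ tiles with sides at most $g$. Two sweeps with difference arrays compute $H$ on the first row and first column of every tile in $\OO(dn+s)=\OO(s)$ time. By~\eqref{eq:restrict}, each tile becomes a marked array with only its own marks. Solve the tiles separately and combine their minima column by column. Since $d^2g=\OO(s)$ and $\log(g+1)=\OO(\lambda)$, the propositions give the stated totals.
\end{proof}

\begin{theorem}[Matrix products with few negative differences]\label{thm:matrix}
Let $A,B$ be explicit finite $n\times n$ matrices, and let $s=s(B)$. The product $A\otimes B$ and the smallest witness of every entry can be computed by a Las Vegas algorithm in
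\[
\OO(n^2+ns\lambda\log^2\lambda)
\]
expected time, and deterministically in $\OO(n^2+ns\lambda^2)$ time. Both algorithms use $\OO(n^2)$ space.
\end{theorem}

\begin{proof}
Find the negative cells of $B$ in $\OO(n^2)$ time and mark them with weight zero. Apply Theorem~\ref{thm:vector} to the rows of $A$ one at a time. The working space is $\OO(n^2)$ because $\lambda\log\lambda=\OO(n^2/s)$ for $s\ge1$.
\end{proof}

\subsection{Sequential partitioning}\label{sec:dp}

In~\eqref{eq:dp} the potential $x_k=D[k]$ is unknown until column $k$ has been solved. The deterministic algorithm below builds the envelopes of new rows on all future columns, and cuts off the part it needs at each ancestor. It therefore does not reread those rows at every depth.

\begin{theorem}[Sequential partitioning]\label{thm:dp}
For a triangular marked array with $s$ marks, all values in~\eqref{eq:dp} and an optimal partition can be computed deterministically in $\OO(n+sL^2)$ time and $\OO(n+sL)$ space, or by a Las Vegas algorithm in $\OO(nL+sL\log^2L)$ expected time.
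\end{theorem}

\begin{proof}
\textbf{Deterministic algorithm.}
Build the column tree on $[0,n]$. Take $b=L$ and form the chunks by cutting the rows at all marks and all leaf boundaries. A node $J=[e,f)$ is also an interval of rows. Its \emph{strips} are the pieces obtained by cutting it between $p$ and $p+1$ for every mark. A strip is clean on any interval of later columns.

The call for $J$ starts when $D[0],\dots,D[e-1]$ are known. It receives envelopes on $J$ for clean row intervals that partition $[0,e)$. It computes $D$ on $J$ and, if $f\le n$, returns the envelopes of the strips of $J$ on the columns $[f,n]$. Its first action is to join the received envelopes that lie in a common block.

Suppose that $J$ is internal, with split column $m$. Cut the joined envelopes at $m$ and call $J^-$ with the left parts. This call returns envelopes on $[m,n]$, which we cut at $f$. Call $J^+$ with their parts on $[m,f)$ and with the right parts of the first cuts. If $f\le n$, return their parts on $[f,n]$ together with the envelopes returned by $J^+$, after joining the two that meet at row $m$ if they belong to the same strip of $J$.

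Suppose that $J$ is a leaf. Lemma~\ref{lem:leaf}, with offsets from (T3), gives the best predecessor in $[0,e)$ for each $j\in J$. It remains to include the predecessors in $J$. If no mark has $p\in J$ or $q\in J$, then $H$ is constant on $J\times J$ and the triangle on $J$ is Monge, so (T2) finishes in $\OO(L)$ time. There are at most $2s$ other leaves. For each of them, tabulate $H$ on $J\times J$ in $\OO(L^2+Ls_J)$ time, using (T3) for the first column and a scan of the marks for each later column, and evaluate the recurrence directly. The strips of a leaf are single chunks, so the returned envelopes have one entry each.

An internal node makes at most $2+s_J+s'_J$ cuts, where $s'_J$ counts the marks with $p\in J$. The total is $\OO(n/L+sL)$. The charging argument of Proposition~\ref{prop:det} now gives the time and space bounds.

\smallskip\noindent\textbf{Randomized algorithm.}
Halve $[0,n]$ down to single states. For an interval $[e,f)$ with midpoint $m$, first solve $[e,m)$. Then apply Proposition~\ref{prop:rand} to the rows $[e,m)$ and columns $[m,f)$, update the tentative values on $[m,f)$, and solve $[m,f)$. These rectangles partition the triangle. Their side lengths sum to $\OO(nL)$, and each mark lies on a cell of at most one of them.

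To use~\eqref{eq:restrict}, obtain $H(e,m)$ from (T3) and walk along the first row and first column of the rectangle, scanning the marks with $q\in[m,f)$ and with $p\in[e,m)$. Over all rectangles this takes $\OO((n+s)L)$ time. Summing the bounds of Proposition~\ref{prop:rand} proves the claim.

In both algorithms the stored predecessors give an optimal partition.
\end{proof}

\section{Applications}\label{sec:apps}

Chen~\cite[Lemmas~4.1 and~4.3]{Chen} gives two rectangle representations. First, $\phi(y_j-x_k)$ is Monge for convex $\phi$ and nondecreasing coordinates. Second, let $S_j$ be the prefix sums of nonnegative vertex masses, and consider the block cost
\begin{equation}\label{eq:reward}
C(k,j)=\phi(S_j-S_k)-\sum_{e\subseteq(k,j]}w_e .
\end{equation}
For convex $\phi$ the first term is Monge, and each rewarded edge or hyperedge $e$ contributes the one rectangle $[0,\min e-1]\times[\max e,n]$. Propositions~\ref{prop:det} and~\ref{prop:rand} and Theorem~\ref{thm:dp} apply to these representations.

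\begin{corollary}[Convex transitions and internal rewards]
Let $\phi$ be convex and computable exactly in constant time.
\begin{enumerate}
\item A vector product with the cost $\phi(y_j-x_k)$ on nondecreasing coordinates, corrected by $r$ signed rectangles, takes $\OO(n+rL^2)$ deterministic time or $\OO(n+rL\log^2L)$ expected time.
\item An optimal contiguous partition for~\eqref{eq:reward}, with $h$ rewards of total incidence size $N$, takes $\OO(N+n+hL^2)$ deterministic time or $\OO(N+nL+hL\log^2L)$ expected time.
\end{enumerate}
\end{corollary}

By the formulations in~\cite[Section~4.2]{Chen}, the second part covers graph modularity, weighted cluster editing with a uniform insertion price, all-or-nothing HyperLam, and bounded-rank strict hypergraph modularity, each for contiguous blocks in a fixed linear order.

\section{Query lower bounds}

We construct a matrix with many tied column minima, any one of which can be lowered without destroying the Monge property of the background. An algorithm has to inspect a constant fraction of them.

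\subsection{A matrix with many column minima}

\begin{lemma}[Many zeros]\label{lem:gadget}
For every power of two $g\ge2$ there is a $g\times g$ matrix with nonnegative integer entries of size $\OO(g^3)$ that has a zero in every column, has at least $g+\frac g2\log g$ zeros, and has mixed difference at least $1$ at all but at most $g-1$ cells.
\end{lemma}

\begin{proof}
Let $p_j$ be the reversal of the $(\log g)$-bit representation of $j$. We define row sets $Z_0,\dots,Z_{g-1}$ in order. Let $t_j(k)$ be the last $i<j$ with $k\in Z_i$, or $-1$ if there is none. Say that $a$ \emph{covers} $c$ at time $j$ if $a<c$ and $t_j(a)>t_j(k)$ for all $k\in(a,c]$. Let $Z_j$ consist of $p_j$ and all rows that cover $p_j$ at time $j$. Thus $Z_j\subseteq[0,p_j]$.

\smallskip\noindent\textbf{Counting.}
Let $I$ be a dyadic row interval with halves $I'<I''$. The values $p_j$ that lie in $I$ alternate between $I'$ and $I''$, starting in $I'$. This gives $|I|/2$ disjoint time intervals $(j_1,j_2]$ with $p_{j_1}\in I'$ and $p_{j_2}\in I''$. In one such interval, take the first $j$ for which $Z_j$ contains a row $c\in I''$. Since $Z_{j_1}$ meets $I'$ and misses $I''$, we have $t_j<j_1$ on $I''$ and $\max_{I'}t_j\ge j_1$. The last row $a\in I'$ attaining this maximum therefore covers $c$. As $c$ equals or covers $p_j$, the row $a$ covers $p_j$. Hence $Z_j$ meets both halves of $I$.

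A nonempty set $Z$ meets both halves of exactly $|Z|-1$ dyadic intervals. Consequently
\[
\sum_j(|Z_j|-1)\ge\sum_{I:\,|I|\ge2}|I|/2=\tfrac g2\log g .
\]

\smallskip\noindent\textbf{Entries.}
Starting from $F_{-1}=0$, we construct columns $F_j\ge0$ that vanish on $Z_j$ and satisfy
\begin{equation}\label{eq:margin}
F_j(c)-F_j(a)\ge g^2-gj\qquad\text{whenever $a$ covers $c$ at time $j+1$.}
\end{equation}
This condition is vacuous for $j=-1$. Write $Z_j=\{a_1<\dots<a_m=p_j\}$ and put $F_j=F_{j-1}-\gamma$, where
\[
\gamma(k)=\begin{cases}
k-a_1 & k<a_1,\\
F_{j-1}(a_i)+k-a_i & a_i\le k<a_{i+1},\ i<m,\\
F_{j-1}(p_j) & k=p_j,\\
k-g-g^2 & k>p_j.
\end{cases}
\]
Then $F_j$ vanishes on $Z_j$, is positive before $a_1$, and is at least $g^2$ after $p_j$. Each $a_i$ covers every row of $(a_i,p_j]$ at time $j$. Inequality~\eqref{eq:margin} for $j-1$ thus gives $F_j(k)\ge g^2-gj>0$ for $a_i<k<a_{i+1}$.

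Suppose that $a$ covers $c$ at time $j+1$. Then $(a,c]$ misses $Z_j$. If $a\in Z_j$, the preceding bounds prove~\eqref{eq:margin}. Otherwise $a$ already covered $c$ at time $j$, and $\gamma(c)-\gamma(a)=c-a\le g$, so~\eqref{eq:margin} follows by induction.

For $j\ge1$, the mixed difference at $(p,j-1)$ is $\gamma(p+1)-\gamma(p)$. Let $p\ne p_j$. The difference equals $1$ unless $p+1\in Z_j$. For $p+1=a_1$ it is $F_{j-1}(a_1)+1\ge1$. For $p+1=a_{i+1}$ it is at least $1$, because $F_{j-1}(a_{i+1})-F_{j-1}(a_i)\ge g$ by~\eqref{eq:margin}. Only the cells $(p_j,j-1)$ can be exceptions. Finally, entries grow by at most $g^2+g$ per column.
\end{proof}

\subsection{Vector products and one recurrence}

\begin{theorem}[Queries for a vector product]\label{thm:lower}
Let $0\le s\le n^2$. Suppose that an algorithm computes the column minima of every $n\times n$ marked array with at most $s$ marks, with success probability at least $2/3$. On some input it makes $\Omega(n+s\lambda)$ queries to $M$ in expectation. This holds even if $M$ is promised to be Monge and all entries and weights are polynomially bounded integers, so that the input is a Monge oracle with at most $s$ rectangles.
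\end{theorem}

\begin{proof}
Suppose that two valid inputs have the same marks and different answers. On either input, the algorithm must query an entry where they differ with probability at least $1/3$. Comparing $M=0$ with the $n$ arrays obtained by lowering one whole column gives the bound $\Omega(n)$. This suffices if $n<256$ or $s<768$.

Otherwise let $g$ be the largest power of two not exceeding $\max\{256,\frac13\min\{s,n^2/s\}\}$, and put
\[
d=\bigl\lfloor\min\{n/g,\sqrt{s/(3g)}\}\bigr\rfloor\ge1 .
\]
Then $dg\le n$, $3d^2g\le s$ and $\log g=\Omega(\lambda)$. Also $d^2g=\Omega(s)$, because $g\le256n^2/s$.

Arrange $d\times d$ copies of the matrix of Lemma~\ref{lem:gadget} in a square of side $dg$. Extend it to an $n\times n$ matrix $C$ by repeating the last row and column. Mark the exceptional cells of every copy and all cells of the square on boundaries between copies. This uses at most $3d^2g\le s$ marks. Give the mark at $(p,q)$ the weight $\max\{0,1-\Delta C_{p,q}\}$, and set $M=C-H$. A mark of weight $\mu$ contributes $-\mu$ to $\Delta H$ at its cell. Hence $\Delta M\ge1$ on all cells of the square, and $\Delta M=0$ elsewhere.

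Let $(k,j)$ be a zero of $C$ with $0<k,j<dg-1$. Lowering $M(k,j)$ by $1$ lowers only the differences at $(k-1,j)$ and $(k,j-1)$, each by $1$. The array $M$ stays Monge, while the minimum of column $j$ changes from $0$ to $-1$. The algorithm must therefore query each such entry with probability at least $1/3$. Since $g\ge256$, the number of these entries is at least
\[
d^2\bigl(g+\tfrac g2\log g\bigr)-4dg\ge\tfrac18d^2g\log g=\Omega(s\lambda).\qedhere
\]
\end{proof}

\begin{corollary}[Queries for one recurrence]\label{cor:dplower}
For $2\le r\le n$, computing $D[n]$ in~\eqref{eq:dp} from a Monge oracle and at most $r$ signed rectangles, with success probability at least $2/3$, requires $\Omega(r\log r)$ expected queries on some input with polynomially bounded integer values.
\end{corollary}

\begin{proof}
We may assume $r\ge1024$. Let $g$ be the largest power of two with $g\le r/4$, and let $C=M+H$ be the $g\times g$ instance above with $d=1$. Identify its rows with the states $1,\dots,g$ and its columns with the states $g+1,\dots,2g$. Extend $M$ and $H$ to all states by repeating their border rows and columns. The extension of $M$ is Monge, and that of $H$ consists of at most $g-1$ rectangles.

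With four more rectangles, add a sufficiently large polynomially bounded constant to all transitions outside
\[
\{0\}\times[1,g],\qquad[1,g]\times[g+1,2g],\qquad[g+1,2g]\times\{n\}.
\]
Then $D[n]=C(0,0)+\min_{k,j}C(k,j)+C(g-1,g-1)$. Each of the $\Omega(g\log g)$ interior zeros corresponds to a single oracle entry. Lowering that entry keeps the oracle Monge and lowers $D[n]$, so the argument of Theorem~\ref{thm:lower} applies.
\end{proof}

\section{Conclusions and open problems}

The randomized complexity of a vector product with $s\le n^2$ marks lies between $\Omega(n+s\lambda)$ and $\OO(n+s\lambda\log^2\lambda)$. Our deterministic algorithms keep the running times of the Monge case, $\OO(n^2)$ for a product and $\OO(n)$ for a recurrence, for up to $\OO(n/\log^2n)$ violations. Three questions remain.
\begin{enumerate}
\item \textbf{The remaining factor.} One factor $\log\lambda$ comes from handling an alarm, and the other from halving the windows. We do not know whether either is necessary.
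\item \textbf{Derandomization.} Randomness is used only to choose a small sample for which $\sum_vc_v$ is small. A comparably fast deterministic choice would give the same bound in the worst case.
\item \textbf{Many vectors.} Our lower bound does not account for preprocessing of $B$. Sharing work between the rows of $A$ might improve Theorem~\ref{thm:matrix}, and the gap between the upper and lower exponents in~\cite{Chen} remains open.
\end{enumerate}

\end{document}
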